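# Private Reinforcement Learning at All Accuracies: The Optimal Exponent is √2

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that learns from people should seldom treat them very badly, and should eventually stop making even small errors. A PAC bound that holds at every accuracy $\alpha$ expresses both demands. We determine which such bounds are compatible with $\varepsilon$-joint differential privacy (JDP) in tabular episodic reinforcement learning. Up to horizon factors, logarithms and two additive terms, a bound $SA/\phi(\alpha)^2$ is attainable exactly when $\phi(\alpha)\le\alpha$ and $\phi(\phi(\alpha))\le\sqrt{\varepsilon\alpha}$. In particular, the privacy cost per action, which is $1/(\alpha\varepsilon)$ in the bound of Vietri, Balle, Krishnamurthy and Wu, can be lowered to $1/(\alpha^p\varepsilon^{2-p})$ if and only if $p\le\sqrt2$. Finally, we show that no JDP agent is near-optimal for both sample complexity and regret.

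## 1 Introduction

Reinforcement learning (RL) is often proposed for services, such as personalized treatment, in which each episode is one person's sensitive record. Differential privacy [DMNS06] limits what can be inferred about such a record. Vietri, Balle, Krishnamurthy and Wu [VBKW20] brought its joint variant (JDP) [KPRU14] to episodic RL. For $S$ states, $A$ actions and horizon $H$, they state that their $\varepsilon$-JDP agent follows an $\alpha$-optimal policy in all but
$$\tilde O\Big(\frac{SAH^4}{\alpha^2}+\frac{S^2AH^4}{\alpha\varepsilon}\Big)\tag{1}$$
episodes. The agent is not told $\alpha$, so (1) limits large and small errors together. The same agent also has a regret guarantee.

Recently, Luu [Luu26] disproved the accompanying lower bounds of [VBKW20]. An agent tuned to *one* accuracy can hide its exploration and pay a privacy term that is only logarithmic in $A$. This leaves open how far (1) itself can be improved. Without privacy, a single agent is optimal at all accuracies and for regret, up to horizon factors, logarithms and lower-order terms [DLB17]. We ask whether this survives under privacy. It does not, and we characterize the resulting trade-off.

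**Overview of our results.** Our main lower bound links two accuracies. Suppose an $\varepsilon$-JDP agent has sample complexity $n_1$ at accuracy $\alpha_1$ and $n_2$ at accuracy $\alpha_2$. On long enough runs, and under mild conditions on $S,A,H$,
$$n_1=\Omega\Big(\frac{SAH^3}{\alpha_2^2}\Big)\qquad\text{or}\qquad n_2=\Omega\Big(\frac{SAH^2}{\alpha_1\varepsilon}\Big).$$
The indices are crossed: one of the two accuracies must pay a cost that belongs to the other.

To solve this constraint, call $\phi:(0,1]\to(0,1]$ *admissible* if it is nondecreasing and
$$\phi(x)\le x,\qquad \phi(\phi(x))\le\sqrt{\varepsilon x}\qquad\text{for all }x.\tag{2}$$
We show that the sample complexity of every JDP agent at accuracy $\Theta(Hx)$ is $\Theta(SAH/\phi(x)^2)$ for some admissible $\phi$. Conversely, for every admissible $\phi$, our agent PIP has sample complexity
$$\tilde O\Big(H^7\Big(\frac{SA}{\phi(x)^2}+\frac{S^2A}{\phi(x)}+\frac{S^2}{\varepsilon x}\Big)\Big)$$
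at all accuracies $Hx$ simultaneously. The first term dominates when $A\ge S/\varepsilon$ and $\phi(x)\le1/S$. The others cost at most a factor $O(S)$ whenever $A\ge1/\varepsilon$.

The privacy term in (1) corresponds to $\phi(x)=\sqrt{\varepsilon x}$. By (2), it can be improved to a *functional square root* of this map. The power law with that property is $\varepsilon(x/\varepsilon)^{1/\sqrt2}$, which gives the privacy term
$$\frac{SA}{\alpha^{\sqrt2}\,\varepsilon^{2-\sqrt2}}$$
up to powers of $H$. With many actions there are two further consequences:

- Not knowing $\alpha$ costs a worst-case factor $\tilde\Theta(\varepsilon^{-1/2})$ in sample complexity.
- For suitable accuracy and run length, every agent loses a factor $\tilde\Omega(\varepsilon^{-1/8})$ in either sample complexity or regret, compared with the best JDP agent for that criterion.

### 1.1 Related Work

Joint privacy entered the bandit literature in [SS18]. For tabular RL, [CZ22, QW23] refine the regret analysis of [VBKW20], with privacy terms proportional to $S^2A/\varepsilon$.

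The closest work is [Luu26]. It finds the minimax regret of JDP bandits and gives an RL agent for one prescribed accuracy, with privacy term $\tilde O(S^4H^5/(\alpha\varepsilon))$. Its regret lower bound does not settle our question: converting a PAC term $A/(\alpha^p\varepsilon^{2-p})$ into regret contradicts that bound only for $p>3/2$.

We use several ideas from [Luu26]. These are the private batches of Section 2.3, waiting on a good candidate while alternating selection with elimination, and the prior and pull-count test in Lemma 11. Our contributions are the constraint between accuracies, its solution (2), and an agent that attains every solution in general MDPs. Where [Luu26] handles pure privacy by packing, we prove an influence bound for the complete log of arms (Lemma 10). It is a valid substitute for the reduction in [VBKW20] that [Luu26] refutes.

On the RL side, we use policy search by dynamic programming [BKNS03], action elimination [EMM06], and policy covers in the style of [MHKL20, MFR23, AFK24]. Our hard MDPs adapt those of [DMKV21].

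## 2 Preliminaries

### 2.1 Markov Decision Processes

An MDP has $S$ states, $A\ge2$ actions, horizon $H$, an initial distribution, step-dependent transition kernels $P_h$, and step-dependent random rewards in $[0,1]$. A *policy* $\pi$ maps a state and a step to an action. Let $\rho^\pi$ be its expected total reward and $\rho^*$ the optimum. Its *gap* is $\rho^*-\rho^\pi$. The optimal value functions are $V_h^*$ and $Q_h^*$.

As in [DLB17, VBKW20], before episode $t$ the agent chooses a deterministic policy $\pi_t$, using its history and its coins. There are $T\le\infty$ episodes. Let $N(\alpha)$ count those in which $\pi_t$ has gap greater than $\alpha$, and let $\mathrm{Regret}(T)$ be the sum of the gaps.

**Definition 1.** An agent is *$(\alpha,\beta)$-PAC with sample complexity $n$* if $\Pr[N(\alpha)>n]\le\beta$ on every MDP.

### 2.2 Privacy in RL

Each episode belongs to a new user. A user is a tree that specifies an initial state and the states and rewards returned for every sequence of actions. For a sequence $U$ of users, let $\mathcal M_{-t}(U)$ consist of the actions that agent $\mathcal M$ gives to all users other than $t$, together with a policy released at the end.

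**Definition 2** [VBKW20]. The agent is *$\varepsilon$-JDP* if
$$\Pr[\mathcal M_{-t}(U)\in E]\le e^\varepsilon\Pr[\mathcal M_{-t}(U')\in E]$$
for all $t$, all events $E$, and all $U,U'$ that differ only in user $t$. If $T=\infty$, this is required of every finite truncation.

Throughout, $0<\varepsilon\le1$.

### 2.3 Batch Mechanisms

Our agent maintains a *default policy* and, for each state and step, a nonempty set of *active actions*. A policy is *active* if it uses only active actions.

The agent collects data in batches. A batch is specified by a step $h$, a *roll-in* distribution $D$ over active policies, an active *roll-out* policy, a score $Y\in[0,1]$ computed from $(r_h,s_{h+1},r_{h+1},\dots)$, and tolerances $\eta,\theta\in(0,1]$. For the $j$-th batch of the run, put
$$\ell=\ln(8SAj^2/\beta),\qquad b=\lceil5\ell/(\eta\theta)\rceil.$$

The batch has $B=B_1+\lceil B_2\rceil$ users, with $B_1,B_2$ given below. Each independently *explores* with probability $\xi=B_1/B$, and otherwise follows the default. For an explorer, the agent draws a policy from $D$ and an independent uniform *trial action* among all $A$ actions. It follows the drawn policy before step $h$. From step $h$ on it follows the roll-out, except that at step $h$ it plays the trial action if that action is active. Thus every explorer follows an active policy fixed before her episode.

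Let $X(s)$ count the explorers with $s_h=s$. For active $a$, let $X(s,a)$ be the total score of those among them whose trial action is $a$. There are three types of batch, based on subsampling [BBG18] and the Laplace and exponential mechanisms [DMNS06, MT07].

| Type | $B_1$ | $B_2$ | Release, with independent noise across entries |
|---|---|---|---|
| Count | $b$ | $8\eta b/\varepsilon$ | $\hat d(s)=(X(s)+\mathrm{Lap}(1/\eta))/b$ |
| Estimate | $Ab$ | $8\eta Ab/\varepsilon$ | $\hat z(s,a)=(X(s,a)+\mathrm{Lap}(1/\eta))/b$ |
| Select | $Ab$ | $8\eta b/\varepsilon$ | an active $\hat a(s)$, drawn with weights $e^{\eta X(s,a)}$ |

Only Estimate has a factor $A$ in $B_2$. Write $d(s)$ for the probability of $s_h=s$ under $D$. Write $Q(s,a)$ for the mean score after playing $a$ in $s$ at step $h$ and then following the roll-out.

**Lemma 1.** On any MDP there is an event $\mathcal E$ of probability at least $1-\beta$ on which every batch has at most $2B_1$ explorers, and its release satisfies the relevant line below for all $s$ and all active $a$:
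$$\begin{aligned}|\hat d(s)-d(s)|&\le\eta d(s)+\theta,\\ |\hat z(s,a)-d(s)Q(s,a)|&\le\eta d(s)+\theta,\\ d(s)Q(s,\hat a(s))&\ge(1-\eta)d(s)Q(s,a)-\theta.\end{aligned}$$

The proof is in Appendix A.

## 3 The PIP Algorithm

Private Improve-and-Prune (PIP) takes an admissible $\phi$ as input. In its description and analysis we divide rewards by $H$, so that values and gaps lie in $[0,1]$. It tracks a bound $g$ on the gaps of all active policies and a bound $\Delta$ on the gap of the default.

> **Algorithm 1: PIP$(\phi,\varepsilon,\beta)$**
>
> Make all actions active, choose any default, and set $g=\Delta=1$. Repeat:
>
> - If $\Delta>\phi(g)$, replace the default by Improve$(\Delta/2)$, then halve $\Delta$.
> - Otherwise, run Prune$(g/2)$, then halve $g$.
>
> If the run ends, discard any unfinished batch and release the default.

Both subroutines take a target $\gamma$. Put $\eta_0=\gamma/(64H^2)$. Let $\theta_0$ be the largest of $1,\frac12,\frac14,\dots$ for which
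$$\kappa:=20J\theta_0\le\frac{\gamma}{64H^3},\qquad\text{where }J=\lceil2S\ln(1+1/\theta_0)\rceil.$$
Then $1/\theta_0=\tilde O(SH^3/\gamma)$.

Both begin by running Cover. For each step $h$, Cover produces a roll-in $D_h$ and lower estimates $\nu_h(s)\ge0$ of its visit probabilities. From these we define
$$c_h(s)=\frac{\theta_0}{\theta_0+\nu_h(s)},\qquad e_h(s)=4\eta_0+2c_h(s).$$
Roll-outs left unspecified below are arbitrary active policies.

**Plan$(k)$.** Start with any active policy $\hat\pi$. For $h=k-1,\dots,1$, run Select at step $h$ with roll-in $D_h$ and roll-out $\hat\pi$, and set $\hat\pi(\cdot,h)=\hat a(\cdot)$. Return $\hat\pi$. The caller supplies the score and tolerances.

**Cover.** For $k=1,\dots,H$, set $\nu^{(0)}=0$ and do the following for $j=1,\dots,J$.

1. Put $R_j(s)=\theta_0/(\theta_0+\nu^{(j-1)}(s))$. Obtain $\pi^{(j)}$ from Plan$(k)$ with score $R_j(s_k)$ and tolerances $(\frac1{2H},\frac{\theta_0}{16H})$.
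2. Run Count at step $k$ with roll-in $\pi^{(j)}$ and tolerances $(\frac12,\theta_0)$.
3. Put $w_j(s)=\frac23\max\{\hat d(s)-\theta_0,0\}$ and $\nu^{(j)}=\nu^{(j-1)}+w_j/J$.

After these $J$ rounds, let $D_k$ be uniform over $\pi^{(1)},\dots,\pi^{(J)}$ and let $\nu_k=\nu^{(J)}$.

**Improve$(\gamma)$.** Run Cover. Return Plan$(H+1)$ with tolerances $(\eta_0,\theta_0)$, where the score at step $h$ is $r_h+\dots+r_H$.

**Prune$(\gamma)$.** Run Cover and set $V^+_{H+1}=V^-_{H+1}=0$. For $h=H,\dots,1$:

1. Run one Count and two Estimate batches at step $h$, with roll-in $D_h$ and tolerances $(\eta_0,\theta_0/4)$. The two scores are $r_h+V^\pm_{h+1}(s_{h+1})$, with releases $\hat z^\pm$.
2. Clip $\hat z^\pm(s,a)/\hat d(s)$ to $[0,1]$, add $\pm e_h(s)$, and clip to $[0,(H-h+1)/H]$. Call the result $Q_h^\pm(s,a)$.
3. Let $V_h^\pm(s)$ be the maximum of $Q_h^\pm(s,a)$ over active $a$.

Finally, deactivate every action with $Q_h^+(s,a)<V_h^-(s)$, unless this would empty the set at $(s,h)$.

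## 4 Privacy Analysis of PIP

**Theorem 2.** PIP is $\varepsilon$-JDP.

*Proof.* The calculation follows [Luu26, Lemmas 5 and 6]. Batch lengths do not depend on the data, and all scores lie in $[0,1]$ for arbitrary users. Fix $t$ and the other users. Condition on all coins used before the batch containing $t$, and on the coins of the other users in that batch. This fixes all other users' actions through the end of the batch.

Let $p$ be the law of the release when $t$ does not explore. We claim that, for any tree of user $t$, the density of the actual release relative to $p$ lies in $[1-\varepsilon/4,1+\varepsilon/4]$.

In Count and Estimate, an explorer changes one sum by at most $1$. The relative density therefore lies between $1-\xi+\xi e^{-\eta}$ and $1-\xi+\xi e^\eta$. It is within $2\xi\eta\le\varepsilon/4$ of $1$.

In Select, suppose $t$ explores, and condition on her roll-in policy. This fixes her state $s$ at step $h$, while her trial action stays uniform. Only the choice at $s$ is affected. Let $p_a$ be the probability of choosing $a$ there under $p$, with $p_a=0$ for inactive $a$. Trial action $a$ multiplies the weight of $a$ by some $1+z_a$ with $0\le z_a\le2\eta$. So it multiplies the probability of an outcome $o$ by
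$$\frac{1+z_a\mathbf 1\{a=o\}}{1+p_az_a}\in\big[1-2\eta p_a,\ 1+2\eta\mathbf 1\{a=o\}\big].$$
Averaging over $a$, the roll-in and the exploration coin gives a factor within $2\xi\eta/A\le\varepsilon/4$ of $1$. This proves the claim.

Changing user $t$ thus changes the density of the release by a factor of at most $(1+\varepsilon/4)/(1-\varepsilon/4)\le e^\varepsilon$. All later actions and the final policy depend on her only through that release. ∎

## 5 PAC Analysis of PIP

**Theorem 3** (PAC guarantee for PIP). Let $\phi$ be admissible and $\beta\in(0,1)$. On any MDP, with probability at least $1-\beta$, simultaneously for all $x\in(0,1]$,
$$N(Hx)\le H^7\Big(\frac{SA}{\phi(x)^2}+\frac{S^2A}{\phi(x)}+\frac{S^2}{\varepsilon x}\Big)\,\mathrm{polylog}\frac{SAH}{\beta\phi(x)}.$$

The bound does not depend on $T$. Its proof uses the following lemma, proved in Appendix B. Write $C(\gamma)=SA/\gamma^2+S^2A/\gamma$, and call an action *optimal* at $(s,h)$ if $Q_h^*(s,a)=V_h^*(s)$.

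**Lemma 4.** Suppose $\mathcal E$ holds and all optimal actions are active.

1. Improve$(\gamma)$ returns a policy with gap at most $\gamma$.
2. After Prune$(\gamma)$, all optimal actions are still active, and every active policy has gap at most $\gamma$.
3. Each call has $\tilde O(SH^2)$ batches and $\tilde O(H^7C(\gamma))$ explorers. Improve has $\tilde O(H^7(C(\gamma)+S^2/(\varepsilon\gamma)))$ users in total. For Prune, add $\tilde O(H^4SA/(\varepsilon\gamma))$.

Here $\tilde O$ hides powers of $\log(SH/\gamma)$ and, in the user counts, the largest $\ell$ in the call.

*Proof of Theorem 3.* Work on $\mathcal E$. By Lemma 4 and induction, during each call the explorers have gap at most $g$ and the other users have gap at most $\Delta$. Only calls with $\max\{g,\Delta\}>x$ can therefore contribute to $N(Hx)$. We bound the contribution of each such call, omitting the factor $\tilde O(H^7)$.

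*Calls to Improve.* Here $\Delta>\phi(g)$. Either $g>x$ or $\Delta>x$, and both imply $\Delta>\phi(x)$. So there are at most $C(\phi(x))$ explorers. The other users matter only if $\Delta>x$, and then they number at most $C(x)+S^2/(\varepsilon x)$.

*Calls to Prune.* Here $\Delta\le\phi(g)\le g$, so $g>x$ and there are at most $C(x)$ explorers. The other users number at most $C(x)+S^2/(\varepsilon x)+SA/(\varepsilon g)$. They matter only if $x<\Delta\le\phi(g)$. In that case
$$\phi(x)\le\phi(\phi(g))\le\sqrt{\varepsilon g},\qquad\text{so}\qquad\frac{SA}{\varepsilon g}\le\frac{SA}{\phi(x)^2}.$$

Since $C(x)\le C(\phi(x))$, each call contributes at most the claimed amount. These calls form an initial segment of the run and have targets above $\phi(x)/2$. So there are at most $2\log_2(2/\phi(x))$ of them, and every $\ell$ involved is $O(\log(SAH/(\beta\phi(x))))$. ∎

To tune PIP to one accuracy $Hx$, take
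$$\phi(y)=x/2\ \text{ for }y\ge x,\qquad\phi(y)=\varepsilon y/2\ \text{ for }y<x.\tag{3}$$
This is admissible, because $\phi(y)<x$ always and hence $\phi(\phi(y))\le\varepsilon y$. For fixed $S,H$ and $A\ge1/\varepsilon$, it gives the non-private rate $N(Hx)=\tilde O(A/x^2)$.

## 6 Lower Bounds

Put $m=\lfloor H/3\rfloor$ and $K=(S-2)(A-1)m$. In this section we assume
$$S,H\ge3,\qquad S-2\le A^m,\qquad K\ge9.$$
Then $m=\Theta(H)$ and $K=\Theta(SAH)$. Fix any $\varepsilon$-JDP agent. For $x\in(0,1]$, let $n(x)$ be the least positive integer sample complexity with which it is $(mx/4,1/8)$-PAC, or $\infty$ if there is none. The guarantees at different accuracies need not hold on a common event.

**Theorem 5** (Two accuracies). For all $x,y\in(0,1]$,
$$n(x)\ge\frac K{768\,y^2}\qquad\text{or}\qquad n(y)>\min\Big\{\frac T2,\frac K{12\,\varepsilon x}\Big\}.$$
In particular, if $T\ge K/\varepsilon$, then for $x=1$ or for $x=\varepsilon^{1-1/\sqrt2}$,
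$$n(x)\ge\frac K{768\,x^{\sqrt2}\,\varepsilon^{2-\sqrt2}}.$$

**Theorem 6** (Admissibility is necessary). If $T=\infty$ and every $n(x)$ is finite, then $n(x)=K/(1024\,\phi(x)^2)$ for an admissible $\phi$.

**Theorem 7** (PAC against regret). If $n(y)\le T/2<\infty$, then on some MDP
$$\mathbb E[\mathrm{Regret}(T)]\ge\frac{Km}{6144\,y^2}\min\Big\{\frac12,\frac K{24\,\varepsilon\,n(y)}\Big\}.$$

In the next two corollaries $S,H\ge3$ are fixed, and $\tilde O$ hides powers of $\log(AT/\varepsilon)$ and $\log(2H/\alpha)$. For $p\in[0,2]$ and $q\ge0$, call $(p,q)$ *attainable* if, for all $A,\varepsilon$ and finite $T$, some $\varepsilon$-JDP agent is $(\alpha,1/8)$-PAC for every $\alpha\in(0,H]$ with sample complexity
$$\tilde O\Big(\frac A{\alpha^2}+\frac A{\alpha^p\varepsilon^q}+\frac1{\alpha\varepsilon}\Big).$$

**Corollary 8.** The pair $(p,q)$ is attainable if and only if $q\ge\max\{2-p,\ 2/(2+p)\}$.

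The two curves meet at $(\sqrt2,2-\sqrt2)$, while (1) is the point $(1,1)$. The endpoint $(2,1/2)$, compared with (3), gives the price $\tilde\Theta(\varepsilon^{-1/2})$ of not knowing $\alpha$.

**Corollary 9.** Let $\varepsilon\to0$, with $A=\lceil1/\varepsilon\rceil$ and $T=\lceil A\varepsilon^{-9/8}\rceil$. One $\varepsilon$-JDP agent has $n(\sqrt\varepsilon)=\tilde O(A\varepsilon^{-1})$, and another has worst-case expected regret $\tilde O(A\varepsilon^{-3/4})$. Yet every $\varepsilon$-JDP agent has $n(\sqrt\varepsilon)=\Omega(A\varepsilon^{-9/8})$ or worst-case expected regret $\Omega(A\varepsilon^{-7/8})$.

The idea is as follows. To reach a fine accuracy, the agent must try every nearly optimal choice many times. If it also avoids the clearly bad choices, its log of choices reveals which ones are bad. Privacy limits how quickly the log can acquire this information. Sections 6.1 and 6.2 make this precise, and Section 6.3 derives the results.

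### 6.1 An Influence Bound for a Class of Hard MDPs

The states are $0,\dots,S-3$, called *ordinary*, and two absorbing states $+$ and $-$. The actions are $0,\dots,A-1$. Each episode starts in state $0$ and has three stages.

- At steps $h\le m$, action $a$ moves an ordinary state $s$ to $(As+a)\bmod(S-2)$. Since $S-2\le A^m$, every ordinary state can be reached at step $m+1$.
- At steps $m<h\le2m$, action $0$ leaves the state unchanged. In an ordinary state $s$, an action $a\ne0$ *pulls arm* $i=(s,a,h)$. This leads to $+$ with probability $\mu_i$, and to $-$ otherwise.
- At later steps the state does not change. At steps $2m<h\le3m$, the reward is $1$ in $+$, $0$ in $-$, and $1/2$ in ordinary states.

All other rewards are zero. Call this MDP $M_\mu$, where $\mu\in[0,1]^K$. A policy that pulls no arm is said to pull arm $0$, with $\mu_0=1/2$. Every policy then pulls exactly one arm $i$, and its value is $m\mu_i$.

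A vector $u\in\{0,1\}^K$ of arm outcomes defines a user. Drawing all bits $u_t(i)\sim\mathrm{Bernoulli}(\mu_i)$ independently realizes $M_\mu$. Let $I_t$ be the arm pulled in episode $t$. It can be read from the actions given to user $t$.

**Lemma 10.** Let $\tau\le T$ be finite, and let $\mathbb P_\mu$ be the law of $(I_1,\dots,I_\tau)$ on $M_\mu$. For every $\mu$,
$$\sum_{i=1}^K\Big\|\frac{\partial\mathbb P_\mu}{\partial\mu_i}\Big\|_1\le(e^\varepsilon-1)\tau.$$

*Proof.* Fix $t\le\tau$ and all users other than $t$. Let $I_{-t}$ list the other $\tau-1$ arms. The agent chooses $I_t$ before meeting user $t$, and then sees only the bit $u_t(I_t)$. So $\Pr[I_t=i,\ I_{-t}=v]$ depends on $u_t$ only through $u_t(i)$. Denote it by $p_i(v\mid u_t(i))$. For $i=0$ it does not depend on $u_t$.

The probability of $I_{-t}=v$ is $\sum_{i\ge0}p_i(v\mid u_t(i))$. For each $v$, apply JDP to the user who maximizes every summand and the user who minimizes every summand. This gives
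$$\sum_{i\ge1}|p_i(v\mid1)-p_i(v\mid0)|\le(e^\varepsilon-1)\sum_{i\ge0}\min_{z\in\{0,1\}}p_i(v\mid z)\le(e^\varepsilon-1)\sum_{i\ge0}p_i(v\mid0).$$
Summing over $v$,
$$\sum_{i\ge1}\sum_v|p_i(v\mid1)-p_i(v\mid0)|\le e^\varepsilon-1.\tag{4}$$

By the product rule, $\partial\mathbb P_\mu/\partial\mu_i$ is the sum over $t\le\tau$ of the difference between the laws with $u_t(i)$ set to $1$ and to $0$. The $t$-th difference is supported on $\{I_t=i\}$. There it equals the average of $p_i(v\mid1)-p_i(v\mid0)$ over the other users. The triangle inequality and (4) finish the proof. ∎

### 6.2 Lower Bound at Two Scales

**Lemma 11.** Let $g,\Delta\in(0,1/2]$, and let $\tau\le T$ be a positive integer. Suppose that on every $M_\mu$, with probability at least $7/8$, at most $\tau/2$ of the first $\tau$ episodes have gap at least $m\Delta$. Then:

1. $\tau\ge K/(512\Delta^2)$.
2. If $\tau\le K/(12\varepsilon g)$, then on some $M_\mu$, with probability greater than $1/8$, at least $K/(3072\Delta^2)$ of the first $\tau$ episodes have gap at least $mg$.

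*Proof.* Draw $\mu_1,\dots,\mu_K$ independently. With probability $1/3$ each, $\mu_i$ equals $1/2$, equals $1/2-g$, or is uniform between these values. Put $L=\min\{\tau/2,\ 1/(128\Delta^2)\}$. Let $E_i$ be the event that arm $i$ is pulled at least $L$ times in the first $\tau$ episodes. Let $f_i(z)$ be its probability when $\mu_i=z$ and the other means follow the prior.

*Good arms are pulled often.* If $\mu_i=1/2+\Delta$, every other arm has gap at least $m\Delta$. Hence $f_i(1/2+\Delta)\ge7/8$.

The event $E_i$ is determined by the first $\lceil L\rceil-1$ outcomes of arm $i$ and by independent randomness whose law does not involve $\mu_i$. The KL divergence of $\mathrm{Bernoulli}(1/2+\Delta)$ from $\mathrm{Bernoulli}(1/2)$ is at most $4\Delta^2$. Pinsker's inequality gives
$$f_i(1/2)\ge7/8-\sqrt{2L\Delta^2}\ge3/4.$$
Counting expected pulls under the prior, $\tau\ge K\cdot\frac13\cdot\frac34L=KL/4$. Since $K\ge9$, this forces $L<\tau/2$. So $L=1/(128\Delta^2)$, and part 1 follows.

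*Bad arms are pulled often too.* The signed measure $\partial\mathbb P_\mu/\partial\mu_i$ has total mass zero, so its value on $E_i$ is at most half its $\ell_1$ norm. The continuous part of the prior has density $1/(3g)$. Integrating over $\mu_i$ therefore gives
$$f_i(1/2)-f_i(1/2-g)\le\frac{3g}2\,\mathbb E\Big\|\frac{\partial\mathbb P_\mu}{\partial\mu_i}\Big\|_1,$$
where the expectation is over the prior. By Lemma 10 and $e^\varepsilon-1\le2\varepsilon$, the right sides sum to at most $3g\varepsilon\tau\le K/4$. Thus $\sum_if_i(1/2-g)\ge K/2$.

Let $Z$ count the arms for which $\mu_i=1/2-g$ and $E_i$ occurs. Then $Z\le K$ and $\mathbb EZ\ge K/6$. If $\Pr[Z\ge K/24]\le1/8$, we would have $\mathbb EZ\le K/8+\frac78\cdot K/24<K/6$. So for some fixed $\mu$, the event $Z\ge K/24$ has probability greater than $1/8$. On this event, at least $KL/24=K/(3072\Delta^2)$ episodes pull an arm of mean $1/2-g$. Each has gap at least $mg$, by comparison with arm $0$. ∎

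### 6.3 Proofs of the Lower Bounds

If $n(y)$ is finite and at most $T/2$, the hypothesis of Lemma 11 holds with $\tau=2n(y)$ and $\Delta=y/2$. We use these values throughout.

*Proof of Theorem 5.* Suppose the second alternative fails. Then part 2 of Lemma 11 applies with $g=x/2$. On some MDP, $N(mx/4)\ge K/(768y^2)$ with probability greater than $1/8$. This gives the first alternative.

For the last statement, take $x=1$ and $y=\varepsilon^{1-1/\sqrt2}$. Then $y^2=\varepsilon^{2-\sqrt2}$ and $y^{\sqrt2}\varepsilon^{2-\sqrt2}=\varepsilon$. So the two alternatives give the stated bound at $1$ and at $y$, respectively. ∎

*Proof of Theorem 6.* Define $\phi(x)=\frac1{32}\sqrt{K/n(x)}$, which is nondecreasing. Part 1 of Lemma 11 gives $n(x)\ge K/(256x^2)$, so $\phi(x)\le x/2$. Apply Theorem 5 with $y=\phi(x)$. The first alternative fails, since $n(x)=K/(1024y^2)$. Hence $n(y)>K/(12\varepsilon x)$, which gives $\phi(\phi(x))<\sqrt{12\varepsilon x}/32\le\sqrt{\varepsilon x}$. ∎

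*Proof of Theorem 7.* Apply part 2 of Lemma 11 with $g=\min\{1/2,\ K/(24\varepsilon n(y))\}$. The expected regret on the resulting MDP is at least $\frac18\cdot mg\cdot K/(768y^2)$. ∎

*Proof of Corollary 8.* For sufficiency, let $\phi(x)=\min\{x,\ x^{p/2}\varepsilon^{q/2}\}$. If $x\le\varepsilon$, then $\phi(\phi(x))\le x\le\sqrt{\varepsilon x}$. On $[\varepsilon,1]$ it suffices to check
$$x^{p^2/4}\varepsilon^{q(2+p)/4}\le\sqrt{\varepsilon x}.$$
After taking logarithms, both sides are affine in $\ln x$, so only the endpoints matter. At $x=1$ the inequality follows from $q\ge2/(2+p)$, and at $x=\varepsilon$ from $q\ge2-p$. Now apply Theorems 2 and 3.

For necessity, let $\varepsilon\to0$ with $A=\lceil1/\varepsilon\rceil$ and $T=\lceil K/\varepsilon^2\rceil$. Put $\psi(a)=\max\{a,(pa+q)/2\}$. Attainability gives $n(\varepsilon^a)\le K\varepsilon^{-2\psi(a)-o(1)}$ for each fixed $a\ge0$.

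For $a\in[0,1]$ and $\delta>0$, apply Theorem 5 with $x=\varepsilon^a$ and $y=\varepsilon^{\psi(a)+\delta}$. The first alternative fails for small $\varepsilon$, so $2\psi(\psi(a)+\delta)\ge1+a$. Letting $\delta\to0$,
$$2\psi(\psi(a))\ge1+a.$$
At $a=0$ this reads $q\ge2/(2+p)$. If $q<2-p$, then $a=q/(2-p)<1$ is a fixed point of $\psi$, and we obtain the contradiction $2a\ge1+a$. ∎

*Proof of Corollary 9.* Both agents are PIP with the choice (3). The first takes $Hx=m\sqrt\varepsilon/4$ and $\beta=1/8$. The second takes $x=(A/T)^{1/3}$ and $\beta=1/T$, so its expected regret is $\tilde O(A/x^2+Tx)=\tilde O(A\varepsilon^{-3/4})$.

For an arbitrary agent, either $n(\sqrt\varepsilon)>T/2$, or Theorem 7 gives expected regret $\Omega(\frac A\varepsilon\cdot\frac A{\varepsilon T})=\Omega(A\varepsilon^{-7/8})$. ∎

## 7 Conclusion

Joint privacy makes PAC guarantees at different accuracies compete with each other and with regret. The inequality $\phi(\phi(x))\le\sqrt{\varepsilon x}$ describes the competition between accuracies, and so how far the privacy cost per action in [VBKW20] can be lowered.

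Our upper and lower bounds differ in their powers of $H$, and we do not claim that the two $S^2$ terms of Theorem 3 are necessary. Our results concern pure JDP and the gap of the deterministic policy actually followed. Approximate privacy, or crediting an agent with the average value of a random policy, may lead to different frontiers.

## Appendix A. Proof of Lemma 1

Condition on the history before batch $j$. Each $X(s)$ or $X(s,a)$ is a sum of independent $[0,1]$ variables, with mean $b\,d(s)$ or $b\,d(s)Q(s,a)$, respectively. By Bernstein's inequality, except with probability $2e^{-\ell}$, such a sum satisfies
$$|X-\mathbb EX|\le\sqrt{2\ell\,\mathbb EX}+2\ell/3\le\tfrac\eta2\,\mathbb EX+2\ell/\eta.$$

Each Laplace variable has magnitude at most $\ell/\eta$, except with probability $e^{-\ell}$. Since $5\ell/(\eta b)\le\theta$, the Count and Estimate guarantees follow.

In Select, $X(s,\hat a(s))\ge\max_aX(s,a)-\ell/\eta$, except with probability $Ae^{-\ell}$ per state. Hence
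$$(1+\eta/2)\,d(s)Q(s,\hat a(s))\ge(1-\eta/2)\,d(s)Q(s,a)-\theta,$$
which implies the third guarantee.

The number of explorers has mean $B_1\ge5\ell$. By Bernstein's inequality, it exceeds $2B_1$ with probability at most $e^{-\ell}$. Altogether, batch $j$ fails with probability at most $4SAe^{-\ell}=\beta/(2j^2)$. These probabilities sum to less than $\beta$. ∎

## Appendix B. Proof of Lemma 4

We work on $\mathcal E$, with rewards divided by $H$. Unless stated otherwise, "active" refers to the start of the call.

### B.1 The Cover

**Lemma 12.** After Cover, $\mathbb E_\pi[e_h(s_h)]\le\gamma/(8H^2)$ for every active $\pi$ and every step $h$.

*Proof.* Let $d^{(j)}$ be the law of $s_k$ under $\pi^{(j)}$. The Count guarantee gives
$$w_j(s)\le d^{(j)}(s)\le3w_j(s)+4\theta_0.\tag{5}$$
So $\nu_k(s)$ is at most the probability of $s_k=s$ under $D_k$.

Call $s$ *rare* at step $h$ if $\nu_h(s)<\theta_0$. Rare states have $2c_h(s)>1$, and all other states have $1/\nu_h(s)\le2c_h(s)/\theta_0$.

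In a run of Plan with tolerances $(\eta,\theta)$, let $Q_h$ be the mean score in the batch at step $h$, and put $V_h(s)=Q_h(s,\hat\pi(s,h))$. Dividing the Select guarantee by the visit probability gives, for non-rare $s$ and active $a$,
$$V_h(s)\ge(1-\eta)Q_h(s,a)-2(\theta/\theta_0)c_h(s).\tag{6}$$

Let $G_h$ be the event that none of $s_1,\dots,s_{h-1}$ is rare at its step. We prove by induction on $k$ that
$$\mathbb E_\pi[\mathbf 1_{G_k}c_k(s_k)]\le\kappa\qquad\text{for all active }\pi.\tag{7}$$

Assume (7) for all steps before $k$. Consider the run of Plan with score $R_j(s_k)$, and put $V_k=R_j$. Then $Q_h=P_hV_{h+1}$ for $h<k$. Fix an active $\pi$ and let $v_h=\mathbb E_\pi[\mathbf 1_{G_h}V_h(s_h)]$. The event $G_{h+1}$ is contained in $G_h$ and is determined by $s_1,\dots,s_h$. Since $V_h\ge0$, (6) and (7) give
$$v_h\ge\mathbb E_\pi[\mathbf 1_{G_{h+1}}V_h(s_h)]\ge\Big(1-\frac1{2H}\Big)v_{h+1}-\frac\kappa{8H}.$$
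Iterating,
$$\mathbb E_{\pi^{(j)}}[R_j(s_k)]=v_1\ge\tfrac12\,\mathbb E_\pi[\mathbf 1_{G_k}R_j(s_k)]-\kappa/8.\tag{8}$$
This also holds for $k=1$, where there is nothing to iterate.

Next put $y_j(s)=w_j(s)R_j(s)/(J\theta_0)$, so that
$$1+y_j(s)=\frac{\theta_0+\nu^{(j)}(s)}{\theta_0+\nu^{(j-1)}(s)}.$$
Telescoping gives $\sum_{j,s}\ln(1+y_j(s))\le S\ln(1+1/\theta_0)\le J/2$. Hence some $j$ has $\prod_s(1+y_j(s))\le e^{1/2}$, and therefore $\sum_sy_j(s)\le1$. For this $j$, (5) and $S\le J$ yield
$$\mathbb E_{\pi^{(j)}}[R_j(s_k)]\le3J\theta_0+4S\theta_0\le7J\theta_0.$$
Since $c_k\le R_j$, (8) bounds the left side of (7) by $14J\theta_0+\kappa/4\le\kappa$. This completes the induction.

By (7), the first rare state occurs at any given step with probability at most $2\kappa$. So $\mathbb E_\pi[c_h(s_h)]\le\kappa+2(h-1)\kappa\le2H\kappa$. It follows that $\mathbb E_\pi[e_h(s_h)]\le4\eta_0+4H\kappa\le\gamma/(8H^2)$. ∎

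### B.2 Improve

In the final run of Plan, $Q_h$ and $V_h$ are the value functions of the returned policy $\hat\pi$. By (6), $Q_h(s,a)-V_h(s)\le e_h(s)$ for non-rare $s$ and active $a$. The same holds for rare $s$, where $e_h(s)>1$. An optimal policy $\pi^*$ is active, so the performance difference identity and Lemma 12 give
$$\rho^*-\rho^{\hat\pi}=\sum_h\mathbb E_{\pi^*}\big[Q_h(s_h,\pi^*(s_h,h))-V_h(s_h)\big]\le\gamma.$$
This proves part 1.

### B.3 Prune

Consider one of the Estimate batches at step $h$, with mean score $Q$. For non-rare $s$ we have $d(s)\ge\theta_0$, so $\hat d(s)\ge d(s)/2$ and
$$\Big|\frac{\hat z(s,a)}{\hat d(s)}-Q(s,a)\Big|\le\frac{2(\eta_0d(s)+\theta_0/4)}{d(s)/2}\le e_h(s).$$
After clipping to $[0,1]$, the error is at most $e_h(s)$ at rare states too.

Write $\mathcal T_hV(s,a)$ for the mean of $r_h+V(s_{h+1})$ given $(s_h,a_h)=(s,a)$. Both $\mathcal T_hV_{h+1}^\pm$ lie in $[0,(H-h+1)/H]$. So, on active pairs,
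$$0\le Q_h^+-\mathcal T_hV_{h+1}^+\le2e_h,\qquad0\le\mathcal T_hV_{h+1}^--Q_h^-\le2e_h.\tag{9}$$
Because optimal actions are active, backward induction gives $Q_h^-\le Q_h^*\le Q_h^+$ and $V_h^-\le V_h^*\le V_h^+$. Thus no optimal action is removed, and the exception for empty sets is never used.

Let $W_h(s)$ be the maximum of $Q_h^+(s,a)-Q_h^-(s,a)$ over active $a$, with $W_{H+1}=0$. Then $V_h^+-V_h^-\le W_h$, and (9) gives
$$W_h(s)\le4e_h(s)+\max_{a\text{ active}}P_hW_{h+1}(s,a).$$
Given an active $\pi$, consider the policy that follows $\pi$ before step $h$ and takes these maximizing actions from step $h$ on. It is active too. Unrolling the recursion and applying Lemma 12 to this policy gives $\mathbb E_\pi[W_h(s_h)]\le\gamma/(2H)$.

A surviving action satisfies $Q_h^+(s,a)\ge V_h^-(s)$, so
$$V_h^*(s)-Q_h^*(s,a)\le V_h^+(s)-Q_h^-(s,a)\le2W_h(s).$$
Every policy $\pi$ that uses only surviving actions therefore has gap
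$$\sum_h\mathbb E_\pi\big[V_h^*(s_h)-Q_h^*(s_h,\pi(s_h,h))\big]\le2\sum_h\mathbb E_\pi[W_h(s_h)]\le\gamma.$$
This proves part 2.

### B.4 Number of Users

Recall that $J=\tilde O(S)$ and $1/\theta_0=\tilde O(SH^3/\gamma)$.

Cover has at most $H^2J$ batches, none of type Estimate. Each has $B_1=\tilde O(AH^2/\theta_0)$ and $B_2=\tilde O(H/(\varepsilon\theta_0))$. The totals are $\tilde O(S^2AH^7/\gamma)$ and $\tilde O(S^2H^6/(\varepsilon\gamma))$, respectively.

The rest of either call has at most $3H$ batches, each with $B_1=\tilde O(SAH^5/\gamma^2)$. Count and Select have $B_2=\tilde O(SH^3/(\varepsilon\gamma))$. Estimate, which occurs only in Prune, has $B_2=\tilde O(SAH^3/(\varepsilon\gamma))$.

Each batch has $B_1+\lceil B_2\rceil$ users and at most $2B_1$ explorers. Summing proves part 3. ∎
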